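# Two Outputs per Label Are Necessary and Sufficient for Multi-Label Ranking: Consistency and Generalization with One Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label ranking is usually solved by minimizing a convex surrogate of the ranking loss. Pairwise surrogates have strong guarantees on restricted hypothesis classes but are inconsistent, whereas the consistent univariate surrogates have weaker guarantees. Wu, Li, Xu and Zhu asked whether one loss can have both merits. We show that it can, and we determine the asymptotic cost. With $c$ labels, either property alone is attainable with $c$ real outputs, but the two together require $(2-o(1))c$. For sufficiency, we give an explicit convex loss with $2c$ outputs that is computable in $O(c\log c)$ time. It upper bounds the ranking loss and reduces to the pairwise hinge loss when half of its outputs vanish. Its regret also upper bounds the ranking regret, with constant one. For necessity, we consider any consistent convex surrogate with any decoder. If its minimizers over linear models always have ranking risk at most $C$ times the optimal pairwise risk, then it has at least $(2-O(\sqrt{C/\ln c}))c$ outputs.

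## 1 Introduction

In Multi-Label Ranking (MLR), each instance has a set of relevant labels, and the learner must order all $c$ labels so that the relevant ones come first. The usual measure is the ranking loss, the fraction of relevant–irrelevant pairs that are misordered. Since this loss is discontinuous, algorithms minimize convex surrogates.

The two standard families of surrogates have different strengths. Pairwise losses are not Fisher consistent [2], while suitably weighted univariate losses are [3]. However, Wu, Li, Xu and Zhu [1] found that the consistent univariate loss has a worse generalization bound than the pairwise loss and performs worse on benchmarks. Reweighting improves the bound but destroys consistency. They asked whether some loss is consistent and also has a tight generalization bound, and more broadly how the two requirements are related.

A bound of the form "surrogate risk plus complexity" is useful only when both terms are small. We therefore ask for the consequence that makes the pairwise bound valuable: on every linear model, however misspecified, the learned ranking should have risk at most the best pairwise risk in that model. A surrogate is *$C$-competitive* if it meets this guarantee up to a factor $C$. This is a property of the learned predictor, so a lower bound on $C$ cannot be removed by a sharper analysis.

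Our main result is the following.

> For every fixed $C\ge1$, the least number of outputs of a convex surrogate that is both consistent and $C$-competitive with the pairwise hinge loss is $(2-o(1))c$.

Thus the question of [1] has a positive answer, but the two requirements can share almost none of their outputs. Table 1 summarizes the results.

**Table 1.** Main theoretical results. New entries are in bold.

| Surrogate loss | Outputs | Consistency | Competitive factor $C$ |
|---|---|---|---|
| pairwise hinge | $c$ | no | $1$ |
| weighted univariate logistic [3] | $c$ | yes | **more than** $c/\ln^3c$ |
| one classifier per label pair [14, 15] | $c(c-1)/2$ | yes | $O(1)$ |
| **two-output loss** $L_{\rm two}$ | $2c$ | **yes, linear regret bound** | **1** |
| **any convex loss** | $\le(2-\delta)c$ | assumed | **at least** $\Omega(\delta^2\ln c)$ |

Technically, the new loss couples a pairwise hinge loss to a reweighted linear univariate loss through a variable margin. The lower bound uses duality to turn competitiveness into constraints on subgradients. A fixed-point argument then finds one conditional distribution at which the subgradients span almost $2c$ dimensions.

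Section 2 reviews related work, Section 3 gives the setting, and Section 4 defines the loss and the algorithm. Section 5 states the results and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

**Consistency.** Inconsistency of convex pairwise losses was shown for general preferences in [5] and for MLR in [2]. The regret bound of [3] for univariate losses has a square root and a constant that grows polynomially in $c$. Mao, Mohri and Zhong [6] proved $\mathcal H$-consistency bounds for broad families of multi-label losses. Long and Servedio [8] showed, for multiclass classification, that consistency need not imply good behavior on a restricted class. Trade-offs between consistency and efficient learning are quantified in [9, 10].

**Generalization analysis.** The $O(\sqrt{c/n})$ bound for the pairwise loss is from [4], and [1] obtains the same order for an inconsistent univariate loss. Later work [7] sharpens such bounds for top-$K$ pairwise losses. These are upper bounds for particular losses. Our lower bound concerns the actual risk of every consistent convex surrogate.

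**Number of outputs.** The number of outputs needed for consistency alone is the convex calibration dimension [11, 12]; see [13] for recent multi-label results. For the ranking loss it is at most $c$, so that theory cannot by itself give our bound. Lemma C.3 is an instance of its subgradient argument. The second $c$ in our bound comes from competitiveness.

Our construction uses several known ideas. Lemma A.1 is a fractional form of the factor-two guarantee of Balcan et al. [14] for sorting by number of wins. Embedding discrete predictions in a polyhedral loss follows [16, 17]. The variable margin is suggested by the perspective formulation of convex disjunctions [18]. Evaluating pairwise hinge losses by sorting is standard [19].

## 3 Preliminaries

**Notations.** Let $[c]=\{1,\dots,c\}$ with $c\ge2$, and $(a)_+=\max\{a,0\}$. We write $e_j$ for a coordinate vector, $\mathbf 1_S$ for the indicator vector of $S\subset[c]$, and $\|\cdot\|$ for the Euclidean or Hilbert norm. For $\tau\ge0$, $\operatorname{clip}_\tau$ is the projection onto $[-\tau,\tau]$.

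### 3.1 Problem Setting

An example is a pair $(x,S)$ drawn from a distribution $P$. The set $S$ of relevant labels belongs to the family $\mathcal Y$ of nonempty proper subsets of $[c]$. Put
$$\alpha_S=\frac1{|S||S^c|},\qquad \beta_S=\frac{\mathbf 1_S}{|S|}-\frac{\mathbf 1_{S^c}}{|S^c|}.$$
Note that $\|\beta_S\|_1=2$ and $\|\beta_S\|\le\sqrt2$.

### 3.2 Evaluation Measures

The ranking loss of a strict ranking $\sigma$ is
$$L_r(\sigma,S)=\alpha_S\,\bigl|\{(p,q)\in S\times S^c:\ \sigma\text{ puts }p\text{ below }q\}\bigr|.$$
For a random ranking we take the expectation. The partial ranking loss of a score vector corresponds to breaking ties uniformly at random, so it is covered as well.

### 3.3 Risk and Regret

Let $R$ be the ranking risk and $R^*$ its infimum over measurable predictors. Given $x$, set
$$w_{pq}=\mathbb E[\alpha_S\mathbf 1\{p\in S,q\notin S\}\mid x],\qquad \Delta_p=\mathbb E[\alpha_S\mathbf 1\{p\in S\}\mid x].$$
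Since $w_{pq}-w_{qp}=\Delta_p-\Delta_q$, the Bayes rankings are exactly those that sort $\Delta$ decreasingly. The conditional Bayes risk is $\sum_{p<q}\min\{w_{pq},w_{qp}\}$ [2, 3].

A *convex surrogate with $D$ outputs* consists of a loss $L:\mathbb R^D\times\mathcal Y\to[0,\infty)$, convex in its first argument, and a decoder $\operatorname{dec}$ from $\mathbb R^D$ to possibly random rankings. Its risk is $R_L$, with infimum $R_L^*$.

**Definition 1 (Consistency).** The surrogate is *consistent* if, for every distribution on $\mathcal Y$ with full support, $u\mapsto\mathbb E L(u,S)$ has a minimizer and every minimizer decodes almost surely to a Bayes ranking.

Existence of a minimizer keeps the definition from being vacuous. Our lower bound needs only this weak notion, while our positive result proves a regret bound.

## 4 Methods

### 4.1 Surrogate Losses

For a base loss $\ell$, the pairwise loss is
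$$L_{pa}^\ell(f,S)=\alpha_S\sum_{p\in S,\,q\notin S}\ell(f_p-f_q),$$
with risk $R_{pa}^\ell$. We use the hinge loss $(1-a)_+$ and the logistic loss $\ln(1+e^{-a})$, marked by the superscripts "hin" and "log".

Our surrogate has outputs $u=(f,z)\in\mathbb R^c\times\mathbb R^c$. Define the seminorm
$$\Omega(z)=\max_{S\in\mathcal Y}\langle\beta_S,z\rangle .$$
It is the maximum, over $1\le k<c$, of the mean of the $k$ largest entries of $z$ minus the mean of the others. The *two-output loss* is
$$\boxed{\,L_{\rm two}((f,z),S)=\alpha_S\sum_{p\in S,\,q\notin S}\Bigl[\max\{1-(f_p-f_q),\ \Omega(z)\}-(z_p-z_q)\Bigr].}\tag{1}$$
Its decoder sorts the scores
$$s_p=z_p+\frac1c\sum_{q=1}^c\operatorname{clip}_\tau(f_p-f_q),\qquad \tau=(1-\Omega(z))_+,\tag{2}$$
decreasingly, breaking ties by index. An equivalent form of (1) is
$$L_{\rm two}=\alpha_S\sum_{p\in S,\,q\notin S}\bigl(1-\Omega(z)-f_p+f_q\bigr)_++\Omega(z)-\langle\beta_S,z\rangle.\tag{3}$$
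As $\Omega(z)$ grows from $0$ to $1$, the margin required of $f$ shrinks and $z$ takes over the ranking. The linear term has the weights of the reweighted loss $L_{u_3}$ of [1].

### 4.2 Learning Algorithm

Let $\Phi$ be the feature map of a kernel with Hilbert space $\mathbb H$, and assume $\|\Phi(x)\|\le r$. For $W=(W_1,\dots,W_D)\in\mathbb H^D$, let $u_W(x)=(\langle W_j,\Phi(x)\rangle)_j$ and $\|W\|^2=\sum_j\|W_j\|^2$. Write $R_{\rm two}$ for the risk of (1), and $\hat R_{\rm two}$ for its average over $n$ i.i.d. examples. The algorithm is
$$\mathcal A^{\rm two}:\qquad \hat W=\arg\min_{W\in\mathbb H^{2c}}\ \hat R_{\rm two}(u_W)+\lambda\|W\|^2 .$$
It returns the ranking function $\hat\sigma=\operatorname{dec}\circ\,u_{\hat W}$.

## 5 Theoretical Analyses

Consistency concerns unrestricted predictors. The following definition captures the guarantee that pairwise losses give on restricted ones.

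**Definition 2 (Competitiveness).** Let $C\ge1$. A surrogate is *$C$-competitive with $L_{pa}^\ell$* if the following holds for every $d$ and every finitely supported distribution on $\mathbb R^d\times\mathcal Y$. Every minimizer $W\in\mathbb R^{D\times d}$ of $\mathbb E L(Wx,S)$ satisfies
$$\mathbb E\,L_r(\operatorname{dec}(Wx),S)\le C\inf_{V\in\mathbb R^{c\times d}}\mathbb E\,L^\ell_{pa}(Vx,S).$$

This definition does not depend on the scale of $L$, and it does not require $L$ to upper bound the ranking loss. The tangent inequality at zero gives
$$(1-a)_+\le \ln(1+e^{-(2\ln2)a})/\ln2 .$$
Hence a surrogate that is $C$-competitive with the hinge loss is $(C/\ln2)$-competitive with the logistic loss. We prove the upper bound against the hinge loss and the lower bound against the logistic loss, so each applies to both.

### 5.1 Generalization Analyses

**Lemma 1 (Properties of the loss; proof in Appendix A.1).** The loss $L_{\rm two}$ is nonnegative, convex, piecewise linear and $\sqrt{10}$-Lipschitz in $u$. It satisfies
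$$L_{\rm two}((f,0),S)=L_{pa}^{\rm hin}(f,S).$$
Its value, a subgradient and the decoder can be computed in $O(c\log c)$ time.

**Lemma 2 (Relation to the ranking loss; proof in Appendix A.2).** For every $u\in\mathbb R^{2c}$ there is a random ranking $\sigma'$, not depending on $S$, such that for all $S\in\mathcal Y$,
$$L_r(\operatorname{dec}(u),S)+\mathbb E\,L_r(\sigma',S)\le L_{\rm two}(u,S).$$

Dropping the second term shows that $L_{\rm two}$ upper bounds the ranking loss. Keeping it will give consistency.

**Theorem 1 (Learning guarantee of $\mathcal A^{\rm two}$).**

1. $L_{\rm two}$ is $1$-competitive with $L_{pa}^{\rm hin}$.
2. With probability at least $1-\delta$, every $W$ with $\|W\|\le\Lambda$ satisfies
$$R(\operatorname{dec}\circ\,u_W)\le\hat R_{\rm two}(u_W)+4\sqrt{10}\,\Lambda r\sqrt{\frac cn}+3(1+\sqrt{10}\Lambda r)\sqrt{\frac{\ln(2/\delta)}{2n}}.$$
3. For every $\lambda>0$,
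$$\mathbb E\,R(\hat\sigma)\le\inf_{V\in\mathbb H^c}\bigl\{R_{pa}^{\rm hin}(u_V)+\lambda\|V\|^2\bigr\}-R^*+\frac{20r^2}{\lambda n}.$$

The proof is in Appendix A.3. Part 2 has the same $O(\sqrt{c/n})$ order as the pairwise bound of [4]. By Lemma 1, its minimal empirical term is at most the pairwise one at the same $\Lambda$. In part 3 the estimation term does not depend on $c$.

### 5.2 Consistency Analyses

**Theorem 2 (Regret bound).** For every distribution, $R_{\rm two}^*=2R^*$, and every measurable $u$ satisfies
$$R(\operatorname{dec}\circ\,u)-R^*\le R_{\rm two}(u)-R_{\rm two}^*.$$
In particular, $L_{\rm two}$ is consistent.

**Corollary 1 (Consistency of $\mathcal A^{\rm two}$).** Suppose that $\mathbb H$ is dense in $L^1(P_x)$, $\lambda\to0$ and $\lambda n\to\infty$. Then $\mathbb E R(\hat\sigma)\to R^*$.

The proofs are in Appendix B. Unlike the bound of [3], Theorem 2 has no square root and no dependence on $c$.

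### 5.3 Lower Bound Analyses

We now show that the second output per label is needed. No smoothness, symmetry or separability is assumed, and the decoder is arbitrary.

**Theorem 3 (Necessary number of outputs).** There are absolute constants $K,c_0$ such that the following holds for $c\ge c_0$. Let a convex surrogate with $D$ outputs be consistent and $C$-competitive with $L_{pa}^{\log}$. Then:

1. $D\ge\bigl(2-K\sqrt{C/\ln c}\,\bigr)\,c$.
2. If $\ln c\le C\le c/\ln^3c$, then $D\ge c+\dfrac{c}{KC}\ln\dfrac cC$.

The proof is in Appendix C. Part 1 shows that saving a fixed fraction of the $2c$ outputs makes the competitive factor unbounded. Part 2 shows that for fixed $0<\gamma<1$, a consistent surrogate with $c+c^{1-\gamma}$ outputs loses a factor $\Omega(c^\gamma\ln c)$.

The idea is as follows. Place $N$ labels at the top, and at depth $t$ place a block of $n_t\ll N/t$ labels that are tied under the Bayes rule. If a label $j$ at depth $t$ is the only relevant one, the Bayes ranking makes at least $N$ mistakes. Raising $f_j$ by about $t$ repairs them, so a competitive surrogate needs a slope of order $N/t$ on this example.

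On examples that respect the order of the blocks and split block $t$, the slope can only be of order $n_t$. Yet both kinds of example affect the Bayes order within the block in the same way. The surrogate therefore needs two independent directions for $j$. Since $\sum_t1/t$ diverges, such blocks can contain almost all the labels.

Theorems 1–3 together give the main result.

**Corollary 2.** If $1\le C=o(\ln c)$, the least number of outputs of a consistent convex surrogate that is $C$-competitive with the pairwise hinge loss is $(2-o(1))c$. The same holds for the pairwise logistic loss when $C\ge1/\ln2$.

## 6 Conclusion and Discussion

One convex loss can be consistent, retain the guarantee of the pairwise loss, and be evaluated in nearly linear time. Asymptotically, it needs exactly two outputs per label. One could also train a pairwise model and a consistent model separately and choose between them on held-out data, which again uses $2c$ outputs. Loss (1) makes this choice for each instance within one convex problem, and Theorem 3 shows that no convex loss is substantially more economical.

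The lower bound is worst-case and asymptotic, and its constants are large. We have not evaluated the new loss empirically. It remains open whether part 2 of Theorem 3 is tight, and whether a differentiable loss can have both properties with $O(c)$ outputs.

## Appendix A. Generalization Analyses

### A.1 Proof of Lemma 1

Convexity and piecewise linearity follow from (1). Nonnegativity and the identity at $z=0$ follow from (3).

Changing $f$ by $h$ changes (1) by at most
$$\alpha_S\sum_{p\in S,\,q\notin S}(|h_p|+|h_q|)\le\|\beta_S\|\|h\|\le\sqrt2\|h\|.$$
Changing $z$ by $h$ changes it by at most
$$2\Omega(h)\le\min\{2\sqrt2\|h\|,\ 4\|h\|_\infty\}.\tag{4}$$
The joint Lipschitz constant is therefore at most $\sqrt{2+8}$.

Sorting $z$ and taking prefix sums gives $\Omega(z)$ and a maximizing set. After sorting $f$, the active hinge terms in (3) that involve a given label form an interval among the labels of the opposite class. Binary search and prefix sums give their number and their sum, and hence the loss and a subgradient. The three regimes of the clip in (2) are handled in the same way. ∎

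### A.2 Proof of Lemma 2

If $(A_{pq})$ is antisymmetric and $b_p=\frac1c\sum_qA_{pq}$, then
$$\langle\beta_S,b\rangle=\alpha_S\sum_{p\in S,\,q\notin S}A_{pq}.\tag{5}$$
Indeed, $\sum_{p\in S}b_p=-\sum_{q\notin S}b_q=\frac1c\sum_{p\in S,q\notin S}A_{pq}$, and $1/|S|+1/|S^c|=c\alpha_S$.

For a ranking $\sigma$, let $\rho(\sigma)_p$ be the number of labels below $p$ minus the number above $p$, divided by $c$. By (5),
$$1-\langle\beta_S,\rho(\sigma)\rangle=2L_r(\sigma,S),\qquad\text{and hence}\qquad\Omega(\rho(\sigma))=1.\tag{6}$$

**Lemma A.1.** If $\Omega(s)\le1$ and $\sigma$ sorts $s$ decreasingly, there is a random ranking $\sigma'$ such that for all $S$,
$$1-\langle\beta_S,s\rangle=L_r(\sigma,S)+\mathbb EL_r(\sigma',S).$$

*Proof.* Adding a constant to $s$ changes nothing, so assume $\sum_js_j=0$. Relabel so that $\sigma$ is the order $1,\dots,c$. Put $F_k=s_1+\dots+s_k$ and $\gamma_k=k(c-k)/c$. Then $F_0=F_c=0$, and for $1\le k<c$,
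$$2F_k\ge F_{k-1}+F_{k+1},\qquad F_k\le\gamma_k .$$
The second inequality is $\langle\beta_{[k]},s\rangle\le1$. These constraints define a bounded polytope in $\mathbb R^{c-1}$.

The two constraints with the same $k$ cannot both be tight, because $\gamma$ is strictly concave. A vertex has at least $c-1$ tight constraints, so it has exactly one for each $k$. Every vertex is therefore a piecewise linear interpolation of $\gamma$.

The $\gamma_k$ are the prefix sums of $\rho(\sigma)$. So the increments of a vertex are obtained by averaging $\rho(\sigma)$ over consecutive blocks. They equal $\frac12(\rho(\sigma)+\rho(\sigma'))$, where $\sigma'$ reverses each block. Writing $F$ as a convex combination of vertices gives $s=\frac12\rho(\sigma)+\frac12\mathbb E\rho(\sigma')$. Now apply (6). ∎

To prove Lemma 2, let $s=z+b$ be the vector in (2).

If $\Omega(z)\le1$, then (5) gives $\Omega(b)\le\tau$, so $\Omega(s)\le1$. Since $(\tau-a)_+\ge\tau-\operatorname{clip}_\tau(a)$, equations (3) and (5) give
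$$L_{\rm two}(u,S)\ge\tau-\langle\beta_S,b\rangle+\Omega(z)-\langle\beta_S,z\rangle=1-\langle\beta_S,s\rangle .$$

If $\Omega(z)>1$, then $s=z$. With $\bar s=z/\Omega(z)$, equation (3) gives
$$L_{\rm two}(u,S)\ge\Omega(z)\bigl(1-\langle\beta_S,\bar s\rangle\bigr)\ge1-\langle\beta_S,\bar s\rangle.$$

Apply Lemma A.1 to $s$ in the first case and to $\bar s$ in the second. ∎

Given $x$, the ranking $\sigma'$ has risk at least the conditional Bayes risk. Hence every measurable $u$ satisfies
$$R(\operatorname{dec}\circ\,u)+R^*\le R_{\rm two}(u).\tag{7}$$

### A.3 Proof of Theorem 1

For part 1, a minimizer has surrogate risk at most that of $x\mapsto(Vx,0)$, for every $V$. Apply Lemma 1 and (7).

For part 2 we use [1, Theorem A.1], which is taken from [4]. Suppose a nonnegative loss is $G$-Lipschitz in $D$ outputs and bounded by $B$ on the class $\|W\|\le\Lambda$. The theorem states that, with probability at least $1-\delta$ and uniformly over the class, the risk exceeds the empirical risk by at most
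$$2\sqrt2\,G\Lambda r\sqrt{D/n}+3B\sqrt{\ln(2/\delta)/(2n)}.$$
Take $D=2c$, padding the label vector with dummy labels, and $G=\sqrt{10}$. Since $L_{\rm two}(0,S)=1$, we may take $B=1+\sqrt{10}\Lambda r$. Then apply (7).

For part 3 we use [20, Corollary 13.8], whose proof holds in any Hilbert space. For a loss that is convex and $G$-Lipschitz in $W$, it bounds the expected risk of the regularized minimizer by the risk of any $W$ plus $\lambda\|W\|^2+2G^2/(\lambda n)$. With $G=\sqrt{10}\,r$ and (7), we get
$$\mathbb ER(\hat\sigma)\le R_{\rm two}(u_W)+\lambda\|W\|^2-R^*+\frac{20r^2}{\lambda n}\qquad\text{for all }W.\tag{8}$$
Take $W=(V,0)$. ∎

## Appendix B. Consistency Analyses

### B.1 Proof of Theorem 2

Inequality (7) gives $R^*_{\rm two}\ge2R^*$. Let $\sigma^*(x)$ be a measurable Bayes ranking and $u^*=(0,\rho(\sigma^*))$. By (3) and (6),
$$L_{\rm two}(u^*(x),S)=2L_r(\sigma^*(x),S).$$
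Thus $R^*_{\rm two}=2R^*$, and the infimum is attained. Subtracting $2R^*$ from both sides of (7) gives the regret bound. ∎

### B.2 Proof of Corollary 1

Take $W=(0,V)$ in (8), and compare it with $u^*$ using (4). This gives
$$\mathbb ER(\hat\sigma)-R^*\le4\,\mathbb E\|u_V(x)-\rho(\sigma^*(x))\|_\infty+\lambda\|V\|^2+\frac{20r^2}{\lambda n}.$$
By density, a fixed $V$ makes the first term as small as desired. The other two terms then tend to zero. ∎

## Appendix C. Lower Bound Analyses

Fix a consistent convex surrogate with $D$ outputs that is $C$-competitive with the pairwise logistic loss. Throughout this appendix, $\ell(a)=\ln(1+e^{-a})$. We remove the weights $\alpha_S$ by setting
$$L_S(u)=\frac{L(u,S)}{\alpha_S},\qquad I_S(u)=\frac{L_r(\operatorname{dec}(u),S)}{\alpha_S},\qquad M_S(f)=\sum_{p\in S,\,q\notin S}\ell(f_p-f_q).$$

A *mass vector* $\mu\in(0,\infty)^{\mathcal Y}$ represents the distribution $P(S)\propto\mu_S/\alpha_S$. Up to a common positive factor, its surrogate risk is $\sum_S\mu_SL_S(u)$, and
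$$\Delta=\sum_S\mu_S\mathbf 1_S,\qquad w_{pq}=\sum_{S\ni p,\ S\not\ni q}\mu_S,\qquad R^*(\mu)=\sum_{p<q}\min\{w_{pq},w_{qp}\}.$$

### C.1 Consequences of Competitiveness and Consistency

Given a minimizer $u$ of $\sum_S\mu_SL_S$, define
$$\Xi(\mu)=\Bigl\{(\xi_S)_{S\in\mathcal Y}:\ \xi_S\in\partial L_S(u),\ \ \sum_S\mu_S\xi_S=0\Bigr\}.$$

**Lemma C.1.** The set $\Xi(\mu)$ is nonempty, convex and independent of the choice of $u$. Its graph over any compact set of mass vectors is compact.

*Proof.* It is nonempty by the subdifferential sum rule, and it is clearly convex. Let $H(\mu)$ be the minimum value and $L_S^\star$ the convex conjugate of $L_S$. If $\sum_S\mu_S\xi_S=0$, then
$$H(\mu)+\sum_S\mu_SL_S^\star(\xi_S)=\sum_S\mu_S\bigl[L_S(u)+L_S^\star(\xi_S)-\langle\xi_S,u\rangle\bigr].$$
Each bracket is nonnegative and vanishes exactly when $\xi_S\in\partial L_S(u)$. So $\Xi(\mu)$ is described by the two conditions
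$$\sum_S\mu_S\xi_S=0,\qquad H(\mu)+\sum_S\mu_SL_S^\star(\xi_S)\le0,$$
neither of which involves $u$.

The function $H$ is finite and concave on the open orthant, hence continuous. Each $L_S^\star$ is lower semicontinuous and satisfies $L_S^\star(\xi)\ge\|\xi\|-\max_{\|u'\|\le1}L_S(u')$. The graph is therefore closed and bounded. ∎

**Lemma C.2 (Competitiveness gives affine minorants).** There is a single matrix $\Theta\in\mathbb R^{D\times c}$ with the following property. For every mass vector $\mu$ and every $\xi\in\Xi(\mu)$, there are affine functions $a_S$ on $\mathbb R^c$, with gradients $v_S=\Theta^\top\xi_S$, such that for all $f$,
$$a_S(f)\le C\,M_S(f),\qquad \sum_S\mu_Sa_S(f)\ge R^*(\mu).\tag{9}$$

*Proof.* Consider all tuples $i=(\mu,u,\xi,S,f)$, where $u$ is a minimizer for $\mu$, $\xi\in\Xi(\mu)$, $S\in\mathcal Y$ and $f\in\mathbb R^c$. Associate with each tuple
$$x_i=(u,f)\in\mathbb R^{D+c},\qquad \Gamma_i=\xi_Sx_i^\top,\qquad b_i=I_S(u)-CM_S(f).$$

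We claim that, for finitely many coefficients $\lambda_i\ge0$,
$$\sum_i\lambda_i\Gamma_i=0\quad\Longrightarrow\quad\sum_i\lambda_ib_i\le0.\tag{10}$$
We may assume that some $\lambda_i$ is positive. Give the example $(x_i,S_i)$ probability proportional to $\lambda_i/\alpha_{S_i}$. At the linear map $W_0(u,f)=u$, the surrogate risk has a subgradient proportional to $\sum_i\lambda_i\Gamma_i=0$. So $W_0$ is a minimizer. Definition 2 with the competitor $V(u,f)=f$ gives (10).

The convex cone $\mathcal V$ generated by the $\Gamma_i$ is a linear space. Indeed, $\sum_S\mu_S\xi_S=0$ expresses $-\Gamma_i$ as a positive combination of the generators whose tuples differ from $i$ only in $S$. On $\mathcal V$ define
$$\psi(\Gamma)=\sup\Bigl\{\sum_i\lambda_ib_i:\ \lambda\ge0\text{ finitely supported},\ \sum_i\lambda_i\Gamma_i=\Gamma\Bigr\}.$$
This function is superadditive and positively homogeneous, with $\psi(0)=0$. It is finite, as one sees by adding a fixed representation of $-\Gamma$ and using (10).

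A supergradient of $\psi$ at zero is a linear functional that dominates $\psi$. Hence there are matrices $\Theta_0,\Theta$ such that every tuple satisfies
$$b_i\le\psi(\Gamma_i)\le-\langle\xi_S,\Theta_0u+\Theta f\rangle .$$
Set $a_S(f)=I_S(u)+\langle\xi_S,\Theta_0u+\Theta f\rangle$. Then $a_S\le CM_S$, and $\sum_S\mu_Sa_S(f)=\sum_S\mu_SI_S(u)\ge R^*(\mu)$. ∎

For a singleton, $M_{\{j\}}$ is constant along the all-ones direction. It is also nondecreasing and $1$-Lipschitz in each $f_q$ with $q\ne j$. By (9), the entries of $v_{\{j\}}$ therefore sum to zero, and those other than the $j$-th lie in $[0,C]$. Writing $g_j=-(v_{\{j\}})_j$, we obtain
$$v_{\{j\}}=-g_je_j+\varphi_j,\qquad 0\le g_j\le Cc,\qquad\|\varphi_j\|^2\le Cg_j.\tag{11}$$

**Lemma C.3 (Consistency at ties; cf. [11, 12]).** Partition $[c]$ into blocks, and let $P_0$ be the projection that subtracts the mean within each block. Suppose that $\Delta$ is constant on each block under $\mu$, and let $\xi\in\Xi(\mu)$. Then there is a linear map $T$ on $\operatorname{span}\{\xi_S\}$ with $T\xi_S=P_0\mathbf 1_S$ for all $S$.

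*Proof.* It suffices to show that $\sum_S\nu_S\xi_S=0$ implies $P_0\sum_S\nu_S\mathbf 1_S=0$. For small $\epsilon>0$, both $\mu+\epsilon\nu$ and $\mu-\epsilon\nu$ are mass vectors. A minimizer $u$ for $\mu$ is a minimizer for both, so $\operatorname{dec}(u)$ is Bayes for both. If $\sum_S\nu_S\mathbf 1_S$ differed at two labels of one block, the two mass vectors would require opposite orders of those labels. ∎

### C.2 The Staircase

Assume $C\le c$. Let $Q$ be an integer with
$$\sqrt Q\ge\max\{256,\ 8\ln c\}.\tag{12}$$
Define
$$t_0=\lceil\sqrt Q\rceil,\qquad n_t=\lfloor Q/t\rfloor,\qquad m=\sum_{t=t_0}^{Q-1}n_t,\qquad N=c-m-1,$$
and assume $N\ge4$. Comparison with an integral gives
$$\bigl|m-\tfrac12Q\ln Q\bigr|\le2Q.\tag{13}$$

Partition the labels into a top block $B_0$ of size $N$ and blocks $B_t$ of size $n_t$ for $t_0\le t\le Q$. There are at most $Q$ blocks, and $B_Q$ is a single label. Let $f^\circ$ equal $-t$ on each block $B_t$, including $t=0$.

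From now on $t$ ranges over $t_0,\dots,Q-1$, so that $1\le n_t\le\sqrt Q\le t$. Let $J$ be the union of these blocks, so $|J|=m$. Let $U_t$ be the union of all blocks with index less than $t$, including $B_0$.

**Lemma C.4.** If $U_t\subseteq S\subseteq U_t\cup B_t$ and $\|h\|_\infty\le t/8$, then
$$M_S(f^\circ+h)\le625\,n_t^2+40\,n_t\|h\|^2 .$$

*Proof.* Put $d_j=|f_j^\circ+t|$. For $p\in S$ and $q\notin S$ we have $f_p^\circ-f_q^\circ=d_p+d_q$. Call $j$ *near* if $d_j\le t/2$. A pair containing a label that is not near contributes at most $e^{-t/4}\le c^{-2}$. All such pairs together contribute at most $1$.

Near labels lie in blocks of size at most $2Q/t\le4n_t$. Thus each of $S$ and $S^c$ contains at most $4n_t$ near labels with any given value of $d_j$. By monotonicity and nonnegativity of $\ell$,
$$\ell(d_p+d_q+h_p-h_q)\le\ell(d_p+d_q-2|h_p|)+\ell(d_p+d_q-2|h_q|).$$
The pairs of near labels therefore contribute at most
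$$4n_t\sum_{j\text{ near}}\ \sum_{d=0}^\infty\ell(d_j+d-2|h_j|).$$

If $|h_j|\le1$, the inner sum is at most $e^{2-d_j}/(1-e^{-1})\le12e^{-d_j}$. If $|h_j|>1$, drop $d_j$ and use $\ell(a)\le(-a)_++e^{-|a|}$. The inner sum is then at most $2|h_j|(2|h_j|+1)+4\le10h_j^2$.

Finally, $\sum_{j\text{ near}}e^{-d_j}\le8n_t/(1-e^{-1})\le13n_t$. The total is at most $1+4n_t(156n_t+10\|h\|^2)$, which proves the lemma. ∎

### C.3 The Dimension Bound

**Proposition C.1.** Under the assumptions of Appendix C.2, with $\theta=Q/N$ and $K_0=22000$,
$$D\ge c-Q+(1-K_0C\theta)\,m .$$

*Proof.* **Step 1: a family of distributions.** Let $\varepsilon_j$ be independent uniform signs, and define the random set
$$S_t=U_t\cup\{j\in B_t:\varepsilon_j=1\}.$$
It contains $B_0$ and omits $B_Q$, so it lies in $\mathcal Y$. Fix $\epsilon_0>0$ with $\epsilon_0C\sum_SM_S(f^\circ)\le1$. For $\omega\in[0,1]^J$, let $\mu^\omega$ be the sum of the following masses:

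- (a) $\epsilon_0$ on every $S\in\mathcal Y$;
- (b) $2/n_t$ times the law of $S_t$, for each $t$;
- (c) $(1-\omega_j)/n_t^2$ on $U_t\cup\{j\}$, for each $t$ and $j\in B_t$;
- (d) $\omega_j/n_t^2$ on $\{j\}$, for each $t$ and $j\in B_t$.

Parts (a) and (b) are symmetric within blocks. At level $t$, parts (c) and (d) together add $1/n_t^2$ to $\Delta_j$ for every $j\in B_t$, and add a common amount on $U_t$. Hence $\Delta$ is constant on each block for every $\omega$.

For $p\in B_0$ and $j\in B_t$, we have $w_{pj}\ge1/n_t$ by (b) and $w_{jp}\ge\omega_j/n_t^2$ by (d). Therefore
$$R^*(\mu^\omega)\ge NZ,\qquad\text{where }Z=\sum_t\sum_{j\in B_t}\frac{\omega_j}{n_t^2}.\tag{14}$$

**Step 2: choosing $\omega$ by a fixed point.** Put $G_t=N/(8t)$, so that
$$n_t/G_t\le8\theta.\tag{15}$$
The vector $g(\xi)=(g_j)_{j\in J}$ in (11) is a fixed linear function of $\xi$, because $\Theta$ does not depend on $\mu$. On $[0,1]^J\times[0,Cc]^J$ consider the correspondence
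$$(\omega,g)\ \mapsto\ \Bigl(\operatorname*{arg\,max}_{\omega'\in[0,1]^J}\sum_t\sum_{j\in B_t}\omega_j'(G_t-g_j)\Bigr)\times g\bigl(\Xi(\mu^\omega)\bigr).$$
By Lemma C.1, it has nonempty convex values and a closed graph. Kakutani's theorem gives $\omega$ and $\xi\in\Xi(\mu^\omega)$ such that, for $j\in B_t$,
$$\omega_j>0\ \Rightarrow\ g_j\le G_t,\qquad g_j<G_t\ \Rightarrow\ \omega_j=1.\tag{16}$$
Fix this pair, together with the functions $a_S$ and gradients $v_S$ of Lemma C.2.

**Step 3: most singleton slopes are large.** Define
$$\chi_t=625Cn_t^2-\mathbb E\,a_{S_t}(f^\circ).$$
By (9) and Lemma C.4, $\chi_t\ge0$. For the same reasons, any random vector $h$ with $\|h\|_\infty\le t/8$, possibly depending on $S_t$, satisfies
$$\mathbb E\langle v_{S_t},h\rangle\le\chi_t+40Cn_t\,\mathbb E\|h\|^2.\tag{17}$$

If $j\in B_t$ and $\omega_j>0$, then (9), (12) and (16) give
$$a_{\{j\}}(f^\circ)=a_{\{j\}}(f^\circ+2te_j)+2tg_j\le Cce^{-t}+\frac N4\le\frac N2 .$$

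Now evaluate the second inequality of (9) at $f^\circ$, and bound parts (a)–(d) in turn. With (14), this gives
$$NZ\le1+\Bigl(1250Cm-2\sum_t\frac{\chi_t}{n_t}\Bigr)+625Cm+\frac N2Z .$$
Since $Cm\ge1$, it follows that
$$Z\le\frac{3752\,Cm}N,\qquad\sum_t\frac{\chi_t}{n_t}\le938\,Cm.\tag{18}$$

Let $J_0=\bigcup_t\{j\in B_t:g_j\ge G_t\}$. Every $j\in J\setminus J_0$ has $\omega_j=1$, and $n_t^2\le Q$. Hence
$$|J\setminus J_0|\le QZ\le3752\,C\theta m.\tag{19}$$

**Step 4: splitting the dimension.** For $j\in B_t$, put
$$\eta_j=2\,\mathbb E[\varepsilon_j\xi_{S_t}],\qquad\zeta_j=\Theta^\top\eta_j=2\,\mathbb E[\varepsilon_jv_{S_t}].$$
Let $T$ be the map from Lemma C.3. Its image contains every $P_0e_j$, so its rank is at least $c-Q$. Since $2\mathbb E[\varepsilon_j\mathbf 1_{S_t}]=e_j$, each vector $\xi_{\{j\}}-\eta_j$ lies in its kernel. Applying $\Theta^\top$ cannot increase dimension, so rank–nullity gives
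$$D\ge c-Q+\dim\mathcal W,\qquad\text{where }\mathcal W=\operatorname{span}\{v_{\{j\}}-\zeta_j:j\in J_0\}.\tag{20}$$

**Step 5: $\mathcal W$ has dimension almost $m$.** Let $\mathcal K$ be the space of vectors that are supported on $J_0$ and orthogonal to $\mathcal W$, and let $k=\dim\mathcal K$. Then $\dim\mathcal W\ge|J_0|-k$. Let $\Pi$ be the orthogonal projection onto $\mathcal K$, and put $\pi_j=\Pi e_j$. Then
$$\sum_{j\in J_0}\Pi_{jj}=\sum_{j\in J_0}\|\pi_j\|^2=k.$$

For $j\in J_0$, the relation $\langle\pi_j,v_{\{j\}}-\zeta_j\rangle=0$ and (11) give
$$\Pi_{jj}=\frac{\langle\pi_j,\varphi_j\rangle}{g_j}-\frac{\langle\pi_j,\zeta_j\rangle}{g_j}.$$
By (11) and (15), the first term is at most
$$\frac12\|\pi_j\|^2+\frac C{2g_j}\le\frac12\|\pi_j\|^2+4C\theta.$$
Summing over $J_0$ yields
$$\frac k2\le4C\theta m+\sum_t\frac{\mathbb E\langle v_{S_t},h_t\rangle}{G_t},\qquad\text{where }h_t=-2\,\Pi\sum_{j\in B_t\cap J_0}\varepsilon_j\frac{G_t}{g_j}e_j .$$

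Since $\Pi$ is a projection and $G_t/g_j\le1$, we have $\|h_t\|^2\le4n_t$. In particular, $\|h_t\|_\infty\le2\sqrt t\le t/8$, because $t\ge256$. So (17) applies. Together with (15) and (18), it gives
$$\frac k2\le4C\theta m+8\theta\sum_t\Bigl(\frac{\chi_t}{n_t}+160Cn_t\Bigr)\le8788\,C\theta m .$$
Combining this with (19),
$$\dim\mathcal W\ge m-(3752+17576)\,C\theta m\ge(1-K_0C\theta)\,m.$$
Substituting into (20) completes the proof. ∎

### C.4 Proof of Theorem 3

**Part 1.** Put $\delta=\sqrt{C/\ln c}$. If $\delta>1/2$, the claim is trivial for $K\ge4$. Otherwise take
$$Q=\lfloor2(1-\delta)c/\ln c\rfloor,$$
which satisfies (12) for large $c$. By (13),
$$m=(1-\delta)c+O\Bigl(\frac{c\ln\ln c}{\ln c}\Bigr).$$
Since $\delta\ge1/\sqrt{\ln c}$, both this error term and $Q$ are $o(\delta c)$, uniformly in $C$. Thus $N=(1+o(1))\delta c$ and $C\theta\le(2+o(1))\delta$. Proposition C.1 gives $D\ge(2-O(\delta))c$.

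**Part 2.** Take $Q=\lfloor c/(4K_0C)\rfloor$. Since $C\le c/\ln^3c$, condition (12) holds for large $c$. Since $C\ge\ln c$, estimate (13) gives $N\ge c/2$, and hence $K_0C\theta\le1/2$. Proposition C.1 and (13) then give
$$D\ge c-Q+\frac m2\ge c+\frac14Q\ln Q-2Q .$$
As $c/C\ge\ln^3c\to\infty$, the right-hand side is at least $c+\frac{c}{KC}\ln\frac cC$ for an absolute constant $K$ and all large $c$. ∎
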